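# Partly Transferable Sources Remove the Computational Barrier in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning methods for sparse regression treat an exact copy of the target as the ideal source. Yet exact copies leave a well-known computational barrier: with independent Gaussian covariates and noisy responses, known efficient methods need order $s\log p$ observations to find $s$ comparable effects among $p$ variables. This paper proves that sources which are only partly transferable can remove the barrier. Suppose that the sets of transferable variables are nested, that consecutive sources differ in $d$ variables, and that each source has $cd$ observations for a large constant $c$. The sources then hold only about $cs$ observations in total. We give a polynomial-time algorithm, NTrans, which detects and orders these sources and identifies all their transferable variables. For coefficients $\pm1$, unit noise and $\log^2p\le d\le p^{o(1)}$, it recovers the target exactly from $p^{2/c+o(1)}$ target observations, however large $s$ is. No estimator, efficient or not, improves the exponent $2/c$. We also prove that every fixed norm penalty acting variable by variable retains the logarithmic factor, and that low-degree algorithms gain at most a factor of order $\log K$ from $K$ sources that each share a subset of the target's effects.

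## 1 Introduction

Transfer learning supplements a small target sample with samples from related populations. Its statistical theory usually counts every difference between a source and the target as a cost. Procedures therefore estimate these differences and discard the sources for which they are large.

Liu (2023) makes this view explicit in the unified model UTrans. The model fits the target coefficient $\beta_0$ and all contrasts $\beta_k-\beta_0$ in one regression, and it keeps source $k$ only if a test of $\beta_k=\beta_0$ does not reject. It also introduces a finer object, the set of *transferable variables*
$$\mathcal T_k=\{j:\beta_{kj}=\beta_{0j}\}.$$
That paper fixes the number of sources and gives no guarantee for recovering $\mathcal T_k$. It leads to two questions. How many observations does it take to learn the target and the transferable variables? What is a source worth if only some of its variables transfer?

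We answer both sharply when the sets $\mathcal T_k$ are nested. In our model every source differs from the target, so an error-free test would reject them all. Nevertheless, they reduce the required target sample size by a polynomial factor, at a source budget for which exact copies save the Lasso only a vanishing fraction.

### 1.1 Sample sizes in high-dimensional transfer learning

Let $s$ be the sparsity of $\beta_0$ and $n$ the total sample size. For a single regression with binary coefficients and noise variance $\sigma^2$, exhaustive search succeeds at about $n=2s\log(p/s)/\log(1+s/\sigma^2)$ (Gamarnik and Zadik, 2022; Reeves et al., 2019). This is $O(s)$ when $\sigma=1$ and $s$ is a power of $p$. The Lasso needs order $s\log p$ observations (Wainwright, 2009), and Bandeira et al. (2022) prove a low-degree lower bound of that order. Lattice methods avoid the barrier, but only for extremely small noise (Gamarnik and Zadik, 2018).

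Transfer learning theory works above this barrier. The rates of Li et al. (2022), Tian and Feng (2023) and Liu (2023) assume $n\gg s\log p$. The sparse fused estimators of He et al. (2024) and Li and Li (2026) are analyzed with at least order $s\log(p/s)$ observations in each source. These results allow more general designs and contrasts than ours, but none applies when $n=O(s)$. Sharp thresholds for convex multi-task methods also keep the logarithm (Jalali et al., 2013; Wang et al., 2013). Baron et al. (2009) avoid it for noiseless data by combinatorial search.

The closest ideas come from coding and compressed sensing. Spatial coupling attains information limits with specially constructed designs (Kudekar and Pfister, 2010; Krzakala et al., 2012; Donoho et al., 2013). Successive decoding removes the logarithm when the coefficients have suitably unequal sizes (Fletcher et al., 2012; Joseph and Barron, 2014). We borrow from both the idea of a decoding front that starts at a seed. Here, however, every design is standard Gaussian and all effects may have equal size. The coupling comes from the differences among the sources. Slowly changing supports are also exploited by Vaswani and Lu (2010) and Ziniel and Schniter (2013), without a threshold of the kind proved below.

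Our contributions are as follows.

1. We give a polynomial-time algorithm that recovers the relevant sources, their order and all transferable variables from $O(s)$ observations in total (Theorem 1).
2. We prove a matching lower bound for all estimators (Theorem 2). This determines the exponent in the trade-off between source and target observations.
3. We show that no fixed row-wise norm penalty attains these sample sizes (Theorem 3). We also give a low-degree bound under which no pattern of shared effects improves on nesting by more than a constant factor (Theorem 4).

## 2 Nested Transfer Learning Models

**Notations:** Write $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. Column $j$ of $X_k$ is $x_{kj}$. Limits are taken as $p\to\infty$, and sample sizes are even for convenience.

We observe
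$$y_k=X_k\beta_k+\epsilon_k,\qquad k=0,1,\dots,K'.$$
The target $k=0$ has $n_0$ observations, and each source has $m$.

Partition the support $S$ of $\beta_0$ into blocks $D_1,\dots,D_{K+1}$. Put $S_t=D_1\cup\dots\cup D_t$ and $\beta^{[t]}=(\beta_0)_{S_t}$, so that $\beta^{[0]}=0$ and $\beta^{[K+1]}=\beta_0$. The model is *nested* if some set of sources $\mathcal A=\{k_1,\dots,k_K\}$ satisfies
$$\beta_{k_t}=\beta^{[t]},\qquad 1\le t\le K.$$
Then $\mathcal T_{k_t}=S_t\cup S^c$ increases with $t$. One may think of successive cohorts in which new effects appear and then persist. The set $\mathcal A$, its order and the blocks are all unknown. A known nonzero starting vector can be subtracted from every regression.

### 2.1 NTrans: transfer learning with look-ahead

Suppose that each block has $d$ unit coefficients and that $\beta^{[t]}$ has been found. On its own, source $k_{t+1}$ is too small for the Lasso to find $D_{t+1}$. But these variables also appear in every later source. The source $u$ steps ahead has residual variance about $ud$, so it contributes a signal-to-noise ratio of about $m/(ud)$ for each of them.

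The next $L$ sources together contribute about $(m/d)\log L$. This reaches the screening level $2\log(p/d)$ when $L$ is about
$$\Gamma=(p/d)^{2d/m}.$$
Fix a slack $\gamma\in(0,1)$ and set
$$L=\lceil3\Gamma^{1+\gamma}\rceil,\qquad \nu^2=5c_0m/\log p,$$
where $c_0\le1/5$ is a small absolute constant. The algorithm has three components.

**Weights.** Given an estimate $b$, let $r_k=y_k-X_kb$. Let $(1),\dots,(\ell)$, with $\ell\le L$, label unsolved sources in increasing order of $\|r_k\|$. Define
$$a_u=\sqrt{\frac m{(u+1)d}},\qquad M_j(i)=\sum_{u=2}^ia_u\frac{x_{(u)j}^\top r_{(u)}}{\|r_{(u)}\|},\qquad Q(i)=\sum_{u=2}^ia_u^2 .$$
With $\pi_i=i^{-2}$ for $i<L$ and $\pi_L=d/p$, put
$$q_j=\min_{1\le i\le\ell}\pi_i\exp\{|M_j(i)|-Q(i)/2\},\qquad w_j=\sqrt{2\log(e/q_j)}.\tag{1}$$
The term $i=1$ gives $q_j\le1$. The term $i=L$ screens out null variables, and the remaining terms screen out variables that enter later than $D_{t+1}$. Source $(1)$ is left out of the sums.

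**Selection.** The routine $\mathrm{Select}(X,r,J,w)$ splits its $N$ observations into halves $(X',r')$ and $(X'',r'')$. It computes
$$\tilde\delta\in\arg\min\Big\{\sum_{j\in J}w_j|\delta_j|:\ \operatorname{supp}\delta\subseteq J,\ \|r'-X'\delta\|\le\nu\sqrt N\Big\},$$
$$\bar\delta=\tilde\delta+\frac2NX''^\top(r''-X''\tilde\delta).$$
It returns $\{j\in J:|\bar\delta_j|>1/2\}$ with the signs of $\bar\delta$, or the empty set if the program is infeasible. Weighting by prior support information follows Khajehnejad et al. (2011). The correction on a second subsample follows Ndaoud and Tsybakov (2020).

**Refit.** Given solved data sets $\hat k_1,\dots,\hat k_t$ with supports $\hat S_1\subseteq\dots\subseteq\hat S_t$, set
$$b\in\arg\min_{\operatorname{supp}v\subseteq\hat S_t}\ \sum_{u\le t}\|y_{\hat k_u}-X_{\hat k_u}v_{\hat S_u}\|^2.\tag{2}$$
This is a unified regression with a block-triangular design. If the nonzero coefficients are known to be $\pm1$, we instead let $b$ be the vector of selected signs.

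> **Algorithm 1: NTrans**
>
> **Input:** the data, $d$ and $\gamma$. Set $t=0$, $\hat S_0=\varnothing$, $b=0$ and $\Omega=[p]$. Repeat:
>
> 1. Compute $\hat V_k=\|r_k\|^2/m$ for each unsolved source. Keep, for this round, those with $\hat V_k\le2(L+1)d$. Let $\ell$ be the smaller of $L$ and the number kept. Label the $\ell$ smallest $(1),\dots,(\ell)$.
> 2. The first time that $\ell<L$, store $\tilde\beta_0=b$ and set $\Omega=\hat S_t\cup\mathrm{Select}(X_0,y_0-X_0b,\hat S_t^c,\sqrt{2\log p}\,\mathbf 1)$.
> 3. If $\ell=0$, leave the loop.
> 4. Compute (1) on $J=\Omega\setminus\hat S_t$. Set $\hat S_{t+1}=\hat S_t\cup\mathrm{Select}(X_{(1)},r_{(1)},J,w)$, and mark $\hat k_{t+1}=(1)$ as solved.
> 5. Increase $t$ by one and refit $b$.
>
> Append the target with support $\Omega$ and refit to obtain $\hat\beta_0$.
>
> **Output:** $\hat{\mathcal A}=\{\hat k_1,\dots,\hat k_t\}$, the sets $\hat{\mathcal T}_{\hat k_u}=\hat S_u\cup\Omega^c$, and $\hat\beta_0$.

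NTrans solves $O(K'+1)$ second-order cone programs and least squares problems. It runs in polynomial time under the usual convention that these are solved exactly. The intermediate estimate $\tilde\beta_0$ uses no target data.

### 2.2 Theoretical properties of NTrans

Fix $\kappa\in(0,1]$. Let $\Theta(K,d)$ consist of the nested models with
$$\min_{j\in S}|\beta_{0j}|\ge1,\qquad \kappa d\le\|(\beta_0)_{D_t}\|^2\le d\quad(1\le t\le K+1).$$
In particular $|D_t|\le d$. Let $\Theta_\pm(K,d)$ be the subclass with nonzero coefficients $\pm1$ and $|D_t|=d$, so that $s=(K+1)d$. On this subclass NTrans uses the sign refit. For a large absolute constant $C_0$, put $\alpha=C_0d/m$ and assume:

- **C1.** The entries of each $X_k$ are $N(0,1)$, the entries of each $\epsilon_k$ are $N(0,\sigma^2)$, and all are independent.
- **C2.** $\log^2p\le d\le\sqrt p$, $\ C_0d\le m\le d\log p$, and $K'\le p$.
- **C3.** On $\Theta_\pm$, $\sigma^2\le c_0m/\log p$. On $\Theta$, $\sigma^2(K+1)^\alpha\le c_0m/\log p$.
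- **C4.** Each source $k\notin\mathcal A$ satisfies $\|\beta_k-\beta^{[t]}\|^2\ge9(L+1)d$ for $0\le t\le K$.

C1 is the design for which the computational barrier is usually stated. C2 allows a constant number of observations per new variable. The first part of C3 is the usual signal strength condition for variable selection, and the extra factor in the second part accounts for errors passed along the chain. C4 concerns only irrelevant sources, whose coefficients are otherwise arbitrary.

**Theorem 1 (Recovery by NTrans).** *Assume C1–C4 for a model in $\Theta(K,d)$ or $\Theta_\pm(K,d)$. For $p\ge p_0(\gamma,\kappa)$, the following hold with probability at least $1-p^{-1}$.*

*(i) Whatever the value of $n_0$, $\ \|\tilde\beta_0-\beta_0\|^2\le(L+1)d$.*

*(ii) If $n_0\ge128Ld\log p$, then $\hat{\mathcal A}=\mathcal A$, $\ \hat{\mathcal T}_k=\mathcal T_k$ for every $k\in\mathcal A$, and*
$$\|\hat\beta_0-\beta_0\|^2\le4\sigma^2(K+1)^\alpha .$$
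*On $\Theta_\pm(K,d)$, moreover, $\hat\beta_0=\beta_0$.*

The target sample size in (ii) does not involve $s$. The next theorem shows that $\Gamma$ is intrinsic to the problem.

**Theorem 2 (Lower bound for all estimators).** *Assume C1–C3 on $\Theta_\pm(K,d)$, with $K'=K$ and $s\le p/2$. Suppose that $\Gamma\to\infty$ and $d/\sigma^2=\Gamma^{o(1)}$. Let the integer $H\to\infty$ satisfy*
$$H\le\min\{K+1,\Gamma^{1-\gamma}\},\qquad n_0=o(Hm).$$
*Then, for large $p$, even if the order of the sources is known,*
$$\inf_{\hat\beta}\ \sup_{\Theta_\pm(K,d)}P\big(\|\hat\beta-\beta_0\|^2\ge\gamma Hd/16\big)\ge\gamma/2 .$$

**Corollary 1 (Sharp source–target trade-off).** *Consider $\Theta_\pm(K,d)$ under C1, with $K'=K$, $\sigma=1$ and $\log^2p\le d\le p^{o(1)}$. Let $m=cd$ and $s=p^{\theta+o(1)}$ for fixed $c\ge C_0$ and $\theta\in(2/c,1)$. Fix $\delta>0$.*

*(i) If $n_0\ge p^{2/c+\delta}$, then NTrans with small enough $\gamma$ recovers $\beta_0$ and every $\mathcal T_k$ exactly, with probability tending to one.*

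*(ii) If $n_0\le p^{2/c-\delta}$, then*
$$\inf_{\hat\beta}\ \sup_{\Theta_\pm(K,d)}E\|\hat\beta-\beta_0\|^2=p^{2/c+o(1)},$$
*and the polynomial-time estimator $\tilde\beta_0$ has risk at most $p^{2(1+\gamma)/c+o(1)}$.*

We make three comments. First, the target sample has a sharp transition at the exponent $2/c$. Below it, target data do not improve the risk exponent. Above it, recovery is exact and efficient. Doubling the source sizes halves the exponent.

Second, the theorems locate the threshold for the total sample size, including its constant. Let $K\to\infty$ and $m=\rho d\log(p/d)/\log K$, so that $\Gamma=K^{2/\rho}$. Work on $\Theta_\pm$ under C1–C3, with $K'=K$ and $d/\sigma^2=K^{o(1)}$. For $\rho>2$, NTrans recovers everything with some $n_0=o(Km)$. For $\rho<2$ and $n_0=o(Km)$, every estimator has worst-case risk at least a constant times $s$. The statistical and polynomial-time thresholds therefore coincide at
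$$n=\frac{2s\log(p/d)}{\log K}.\tag{3}$$

Third, nesting is needed only locally when the order is known. Effects may then enter, leave and return, and the target may be dense.

**Corollary 2 (Drifting coefficients).** *Assume C1, C2 and $\sigma^2\le c_0m/\log p$. Let $\beta^{[0]}$ be any known vector, let the sources have coefficients $\beta^{[1]},\dots,\beta^{[K]}$ in known order, and let $\beta^{[K+1]}=\beta_0$. Suppose that each increment $\beta^{[t]}-\beta^{[t-1]}$ has $d$ nonzero entries, all $\pm1$, and that increments at most $L$ steps apart have disjoint supports. If $n_0\ge128Ld\log p$ and $p$ is large, then $\beta_0$ can be recovered exactly in polynomial time with probability at least $1-p^{-1}$.*

## 3 Convex Penalties and Other Transfer Patterns

In this section there are $K$ sources with arbitrary sample sizes, and $n=\sum_{k=0}^Kn_k$. Let $B=(\beta_0,\dots,\beta_K)$ have rows $b_1,\dots,b_p$. Many transfer estimators penalize $\sum_j\phi(b_j)$ for a norm $\phi$. The Lasso version of UTrans, with arbitrary positive weights, has
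$$\phi(v)=\lambda_0|v_0|+\sum_{k\ge1}\lambda_k|v_k-v_0|.$$
The Data Shared Lasso (Gross and Tibshirani, 2016), the group Lasso, the dirty model and sparse fused penalties also have this form. Their noiseless limit is
$$\min_{B'}\ \sum_j\phi(b_j')\quad\text{subject to}\quad X_k\beta_k'=y_k\ \ (0\le k\le K).\tag{4}$$

**Theorem 3 (Norm penalties keep the logarithm).** *Assume C1 with $\sigma=0$. Let $B$ be any matrix with $s$ nonzero rows, and let $\phi$ be any nonrandom norm on $\mathbb R^{K+1}$, possibly depending on $B$. If $n\to\infty$, $p/n\to\infty$ and*
$$n\le(2-\gamma)s\log(p/n),$$
*then, with probability tending to one, $B$ is not a solution of (4).*

With the dimensions of Corollary 1, these programs need $n_0\ge(2-o(1))(1-\theta)s\log p$ to recover $B$, even without noise. This holds for nested sources, for exact copies, and for a fused Lasso that is told the true order. NTrans escapes the bound by recomputing its weights from the data in each round.

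We next allow each source to share any subset of the target's effects. Fix $P_1,\dots,P_K\subseteq P_0=[s]$. Draw a uniform injection $f:[s]\to[p]$, and let $\beta_k$ be the indicator vector of $f(P_k)$.

For $U\subseteq[s]$, reveal $f$ outside $U$, subtract the revealed effects, and delete their columns. Let $\mathbb P_U$ be the law of the remaining data. Let $\mathbb Q_U$ have the same marginal laws for the designs and for the responses, but with the responses independent of the designs.

**Theorem 4 (Low-degree bound for every pattern).** *Assume C1 with $\sigma>0$, and let $s^2/p\to0$. If*
$$n\le\frac{s\log(p/s^2)}{16\log\{4e(K+1)\}},$$
*then there is a set $U$ with $|U|\ge s/2$ such that, uniformly over polynomials $F$ of degree at most $s/\{4(K+1)\}$,*
$$|E_{\mathbb P_U}F-E_{\mathbb Q_U}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_U}F}.$$

Thus half of the effects remain invisible to these polynomials after all the others are revealed. For degrees much larger than $\log p$, such a bound is standard evidence of computational hardness. It is not a proof against every polynomial-time algorithm.

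When $s\le p^{1/2-\delta}$, the bound has the same order as (3), so nesting is the best such pattern up to a constant. Exact copies can be merged with the target, which is the case $K=0$. There the theorem returns the order $s\log p$ established by Bandeira et al. (2022).

## 4 Broader Impact

The value of a source is not determined by its distance from the target. In the nested model, distant sources make closer ones solvable, and closer ones screen variables for distant ones. This suggests that source detection should compare sources with each other as well as with the target.

The results are asymptotic and theoretical. They assume isotropic Gaussian designs, a minimum effect size and a known start of the chain. The constant $C_0$ is large and has not been optimized, so the range $2<m/d<C_0$ remains open. Unknown heterogeneous covariances and approximately nested sources are also left open.

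## Appendix

### Appendix A: Technical proofs

Throughout, $p$ is sufficiently large, and $C$ and $c'$ are positive absolute constants. We use three published results.

**Lemma 1.**

*(a) (Gordon, 1988.) Let $G$ be an $N\times q$ standard Gaussian matrix, $g\sim N(0,I_q)$, and $T$ a subset of the unit sphere. With probability at least $1-e^{-x^2/2}$,*
$$\inf_{h\in T}\|Gh\|\ge\sqrt{N-1}-E\sup_{h\in T}\langle g,h\rangle-x .$$

*(b) (Cai et al., 2022, Theorem 2.1.) Let $Z$ have $q$ columns and independent centered Gaussian entries of variance at most $v_*$. Suppose the variances sum to one in each column and to at most $v$ in each row. Then*
$$E\|Z^\top Z-I\|\le C\big(\sqrt v+v+\sqrt{v_*\log q}+v_*\log q\big).$$

*(c) (Blumer et al., 1989.) Draw $q$ i.i.d. points in $\mathbb R^n$, where*
$$q\ge\max\Big\{\frac4\tau\log_2\frac2\zeta,\ \frac{8(n+1)}\tau\log_2\frac{13}\tau\Big\}.$$
*With probability at least $1-\zeta$, every half-space of probability greater than $\tau$ contains one of them.*

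**Lemma 2 (Selection).** *Let $r=X\delta+\xi\in\mathbb R^N$, with $N\ge m\ge\log^2p$. Suppose that $\delta$ has support $D\subseteq J$ and that its nonzero entries have magnitude at least one. Let the columns of $X$ in $J$ be standard Gaussian and independent of $\xi\sim N(0,\omega^2I)$, where $\omega\le\nu$. If nonrandom positive weights satisfy*
$$W:=\sum_{j\in D}(1+w_j^2)+\sum_{j\in J\setminus D}e^{-w_j^2/2}\le N/32,$$
*then $\mathrm{Select}$ returns $D$ with the correct signs, except with probability $O(p^{-3})$.*

*Proof.* We use the descent cone argument of Chandrasekaran et al. (2012). Put $N'=N/2$. Except with probability $e^{-c'N}$, we have $\|\xi'\|\le\nu\sqrt N$. Then $\delta$ is feasible. Hence $h=\tilde\delta-\delta$ lies in the descent cone of the weighted norm at $\delta$, and $\|X'h\|\le2\nu\sqrt N$.

Given $g\sim N(0,I_J)$, let $z_j=w_j\operatorname{sign}\delta_j$ on $D$, and let $z_j$ be $g_j$ clipped to $[-w_j,w_j]$ elsewhere. This $z$ is a subgradient at $\delta$. So every unit vector $v$ in the cone has $\langle g,v\rangle\le\|g-z\|$. Since $E(|g_j|-w_j)_+^2\le e^{-w_j^2/2}$, the expected supremum is at most $\sqrt W\le\sqrt{N'}/4$.

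Lemma 1(a) with $x=\sqrt{N'}/5$ now gives $\|X'h\|\ge\sqrt{N'}\|h\|/2$. Thus $\|h\|\le6\nu$.

Condition on the first half of the sample. For $j\in J$,
$$\bar\delta_j-\delta_j=\frac1{N'}\sum_i\big\{X''_{ij}(\xi''-X''h)_i+h_j\big\}.$$
The summands are independent and centered, with sub-exponential norm at most $C\nu$. Since $\nu\ge1$, Bernstein's inequality gives
$$P(|\bar\delta_j-\delta_j|\ge1/2)\le2e^{-c'm/\nu^2}\le2p^{-4}$$
when $c_0$ is small enough. A union bound over $j$ completes the proof. ∎

**Lemma 3 (Refit).** *Assume C1 and C2. Let $b_t$ be the estimator (2) computed from the true data sets $k_1,\dots,k_t$ and their true supports. For $t=K+1$, take $k_{K+1}=0$ and assume $n_0\ge m$. Except with probability $O(p^{-3})$,*
$$\|b_t-\beta^{[t]}\|^2\le4\sigma^2t^\alpha.$$

*Proof.* Let $A$ be the design in (2). We may discard surplus target rows when bounding $A^\top A$ from below. Number both the data sets and the blocks backwards from $t$. Then block $A_{uv}$ is standard Gaussian for $u\le v$ and zero otherwise. It has $m$ rows and at most $d$ columns.

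Since $\alpha\le1$, we have $\rho_u:=u^{1+\alpha}-(u-1)^{1+\alpha}\le2u^\alpha$. Define
$$Z_{uv}=\sqrt{\frac{\rho_u}{mv^{1+\alpha}}}\,A_{uv}.$$
The entry variances are at most $1/m$ and sum to one in each column. In each row they sum to at most
$$\frac{2d}m\,u^\alpha\sum_{v\ge u}v^{-1-\alpha}\le\frac{4d}{m\alpha}=\frac4{C_0}.$$
For large $C_0$, Lemma 1(b) gives $E\|Z^\top Z-I\|\le1/4$. The least singular value of $Z$ therefore has mean at least $3/4$. It is $m^{-1/2}$-Lipschitz in the Gaussian entries of $A$, so it is at least $1/2$ except with probability $e^{-m/32}$.

On this event $A^\top A\succeq\Lambda/(8t^\alpha)$, where $\Lambda$ is diagonal with value $mv^{1+\alpha}$ on block $v$. Given the design, the estimation error is centered Gaussian. Its covariance has trace at most $16\sigma^2t^\alpha/C_0\le\sigma^2t^\alpha$ and norm at most $8\sigma^2t^\alpha/m$. By Gaussian concentration, the error has norm at most $2\sigma t^{\alpha/2}$, except with probability $e^{-m/16}$. ∎

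**Lemma 4 (One round).** *Assume C1, C2 and C4. Fix $0\le t\le K$ and a nonrandom $b$ supported on $S_t$, with*
$$\omega^2:=\sigma^2+\|b-\beta^{[t]}\|^2\le\nu^2.$$
*Regard $k_1,\dots,k_t$ as solved. Let $J=S_t^c$ if $K-t\ge L$, and $J=S\setminus S_t$ otherwise. Except with probability $O(p^{-3})$, Step 1 gives $\ell=\min(L,K-t)$. If $t<K$, it also gives $(1)=k_{t+1}$, and Step 4 selects $D_{t+1}$ with the correct signs.*

*Proof.* **Ordering.** The residuals of source $k_{t+u}$ have variance
$$V_u=\omega^2+\|\beta^{[t+u]}-\beta^{[t]}\|^2.$$
Since $\nu^2\le d$, we have $V_u\le(u+1)d$. Also $V_{u+1}\ge V_u+\kappa d$. By C4, each source outside $\mathcal A$ has residual variance at least $4(L+1)d$.

Put $\eta=(\log p)^{-1/4}$. Except with probability $2pe^{-m\eta^2/8}=O(p^{-3})$, every $\hat V_k$ is within a factor $1\pm\eta$ of its mean. On this event no source outside $\mathcal A$ is kept, every $k_{t+u}$ with $u\le\min(L,K-t)$ is kept, and $k_{t+1}$ ranks first if $t<K$. This proves the claims about Step 1.

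Now let $t<K$. Define $(2),\dots,(\ell)$ by sorting $k_{t+2},\dots,k_K$ alone. The resulting weights agree with those of the algorithm on the event above, and they are independent of source $k_{t+1}$.

Condition on the residual vectors of $k_{t+2},\dots,k_K$, assuming that they satisfy the $1\pm\eta$ bounds. Write $V_{(u)}$ for the residual variance of source $(u)$. The $u-1$ sources $k_{t+2},\dots,k_{t+u}$ all have $\hat V\le(1+\eta)(u+1)d$. Hence
$$\hat V_{(u)}\le(1+\eta)(u+1)d,\qquad V_{(u)}\le2(u+1)d,\qquad \frac{\|r_{(u)}\|}{V_{(u)}}\ge(1-2\eta)a_u.\tag{5}$$
Let $\Delta_u=\beta_{(u)}-b$. By Gaussian conditioning, independently over $u$,
$$\frac{X_{(u)}^\top r_{(u)}}{\|r_{(u)}\|}\sim N\Big(\frac{\|r_{(u)}\|}{V_{(u)}}\Delta_u,\ I-\frac{\Delta_u\Delta_u^\top}{V_{(u)}}\Big).\tag{6}$$

**Variables in $D=D_{t+1}$.** For $j\in D$, we have $\Delta_{uj}=\beta_{0j}$ for every $u$. By (5) and (6),
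$$|M_j(i)|\ge(1-2\eta)Q(i)-G_j(i),\qquad G_j(i)=\sum_{u=2}^ia_ug_{uj},$$
where $(g_{uj})$ is a centered Gaussian array with covariance at most $I$. The harmonic sums satisfy
$$Q(i)\ge\frac m{3d}\log i\ge16\log i,\qquad Q(L)\ge\frac md\log\frac{L+2}3\ge2(1+\gamma)\log\frac pd,$$
provided $C_0\ge48$. Put $\lambda=\gamma/8$ and take $p$ large enough that $2\eta\le\lambda$. Substitution in (1) gives $\sum_{j\in D}\log(1/q_j)\le F_1+F_2$, where
$$F_1=\sum_{j\in D}\max_{i\le\ell}\{G_j(i)-Q(i)/4\},\qquad F_2=\sum_{j\in D}\{G_j(L)-\lambda Q(L)\}_+ .$$
Here $F_2$ is taken to be zero if $\ell<L$.

Both $F_1$ and $F_2$ are convex in $(g_{uj})$. Adding an independent centered Gaussian array makes the covariance equal to $I$. By Jensen's inequality, this can only increase their exponential moments. We may therefore bound those moments with independent standard $g_{uj}$.

In that case $\exp\{G_j(i)/2-Q(i)/8\}$ is a martingale with mean one. Each maximum in $F_1$ thus exceeds $x$ with probability at most $e^{-x/2}$, which gives $Ee^{F_1/4}\le2^d$. Since $Q(L)\to\infty$, we also have
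$$Ee^{\lambda F_2}\le\big(1+e^{-\lambda^2Q(L)/2}\big)^d\le e^{\lambda d/2}.$$
By Markov's inequality, $F_1\le4d$ and $F_2\le d$, except with probability $(2/e)^d+e^{-\lambda d/2}$. In that case
$$\sum_{j\in D}(1+w_j^2)=\sum_{j\in D}\{3+2\log(1/q_j)\}\le13d.\tag{7}$$

**Variables in $J\setminus D$.** Let $\iota_j$ be the largest $i\le\ell$ such that $\Delta_{uj}=0$ for all $2\le u\le i$.

If $\iota_j\le i<\ell$, then $j$ is in the support of one of the sources $(2),\dots,(i+1)$. These supports are nested. By (5), each has at most $2(i+2)d$ elements outside $S_t$. If $\ell<L$, we also have $|J|\le(\ell+1)d$. In all cases, for every $i\ge1$,
$$\#\{j:\iota_j\le i,\ \iota_j<L\}\le2(i+2)d.$$
Summation by parts gives
$$\sum_{j\in J\setminus D}\pi_{\iota_j}\le p\cdot\frac dp+2d\sum_{i\ge1}(i+2)\{i^{-2}-(i+1)^{-2}\}\le9d.$$

By (1),
$$q_j\le\tilde q_j:=\min\big[1,\ \pi_{\iota_j}\exp\{|M_j(\iota_j)|-Q(\iota_j)/2\}\big].$$
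By (6), the variables $M_j(\iota_j)$ are independent, with laws $N(0,Q(\iota_j))$. So the $\tilde q_j$ are independent, lie in $[0,1]$, and have total mean at most $18d$. Chernoff's bound gives
$$\sum_{j\in J\setminus D}e^{-w_j^2/2}\le\sum_{j\in J\setminus D}\tilde q_j\le36d,\tag{8}$$
except with probability $e^{-6d}$.

**Conclusion.** By (7) and (8), $W\le49d\le m/32$ for large $C_0$. The exceptional probabilities are $O(p^{-3})$ because $d\ge\log^2p$. For source $k_{t+1}$,
$$r=X(\beta_0)_D+\{X(\beta^{[t]}-b)+\epsilon\}.$$
The term in braces is $N(0,\omega^2I)$ and independent of the columns in $J$. Conditionally on the weights, Lemma 2 applies. ∎

**Proof of Theorem 1.** Define ideal iterates as follows. Put $b_0=0$. On $\Theta_\pm$, let $b_t=\beta^{[t]}$. On $\Theta$, let $b_t$ be the estimator in Lemma 3. By that lemma and C3,
$$\sigma^2+\|b_t-\beta^{[t]}\|^2\le\nu^2,$$
except with probability $O(p^{-3})$ for each $t$.

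For $t\le K$, the vector $b_t$ depends only on sources $k_1,\dots,k_t$. It is independent of all other data, so Lemma 4 applies conditionally on $b_t$. By a union bound, the conclusions of Lemmas 3 and 4 hold at all ideal iterates, except with probability $O(p^{-2})$. Later sources are reused in many rounds, but this bound needs no independence between rounds.

On this event, induction shows that NTrans follows the ideal iterates until Step 2 is called. This happens at $t_*=\max(0,K-L+1)$. The vector $\beta_0-\beta^{[t_*]}$ consists of at most $L$ blocks and vanishes on $S_{t_*}$. Hence
$$\|\tilde\beta_0-\beta_0\|^2\le Ld+\nu^2\le(L+1)d,$$
which proves (i).

For (ii), note that the target is independent of $b_{t_*}$ and that $n_0\ge m$. The weights in Step 2 give
$$W\le Ld(1+2\log p)+1\le4Ld\log p\le n_0/32.$$
By Lemma 2, Step 2 yields $\Omega=S$ with the correct signs, except with probability $O(p^{-3})$. The remaining rounds then use exactly the sets $J$ of Lemma 4. The induction continues until $t=K$, when $\ell=0$.

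All sources in $\mathcal A$ and all their supports are therefore found, and no other source is selected. The final refit is exact on $\Theta_\pm$. On $\Theta$ it is bounded by Lemma 3 with $t=K+1$. ∎

**Proof of Theorem 2.** Write $h=Hd$ and $\lambda=\log(p/d)$. Let $\mathrm{Ent}$ denote entropy and $I$ mutual information.

Set all nonzero coefficients to one. Fix the order of the sources and the first $K+1-H$ blocks. Draw the list $\mathbf D$ of the last $H$ blocks uniformly from the remaining variables, of which there are at least $p/2$. Let $U$ be the union of these blocks and $\mathcal Z$ the data.

At most $Hm+n_0$ observations depend on $\mathbf D$. Subtract the fixed effects from them. Compare each with a reference observation whose response is $N(0,\sigma^2+h)$ and independent of its covariates. The Kullback–Leibler divergence is at most $\frac12\log(1+h/\sigma^2)$. Since $\frac m2\log\Gamma=d\lambda$, the assumptions give
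$$I(\mathbf D;\mathcal Z)\le\frac{Hm+n_0}2\log\Big(1+\frac{Hd}{\sigma^2}\Big)\le(1-\gamma+o(1))h\lambda.\tag{9}$$

Part of this information describes the order in which the variables enter, and we can quantify that part using the algorithm. After the subtraction, the last $H-1$ sources and the target form a model in $\Theta_\pm(H-1,d)$, with $H-1<L$. Given $U$, Lemma 4 applied with $S=U$ recovers $\mathbf D$ with error probability at most $1/p$.

Given $U$, the list $\mathbf D$ is uniform on $h!/(d!)^H$ values. This number lies between $(H/e)^h$ and $H^h$. Fano's inequality gives
$$I(\mathbf D;\mathcal Z\mid U)\ge h\log(H/e)-\log2-p^{-1}h\log H=h\log H-o(h\lambda).\tag{10}$$
Moreover,
$$\mathrm{Ent}(U)\ge h\log\frac p{2h}=h\lambda-h\log H-h\log2.$$
Since $U$ is a function of $\mathbf D$, we have $I(U;\mathcal Z)=I(\mathbf D;\mathcal Z)-I(\mathbf D;\mathcal Z\mid U)$. Combining this with (9) and (10),
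$$\mathrm{Ent}(U\mid\mathcal Z)\ge(\gamma-o(1))h\lambda.\tag{11}$$

Given an estimator $\hat\beta$, let $\hat U$ be the set of variables outside the fixed blocks with $\hat\beta_j>1/2$. Then $|\hat U\triangle U|\le4\|\hat\beta-\beta_0\|^2$. Let $P_e=P(|\hat U\triangle U|\ge\gamma h/4)$. At most $(ep/x)^x$ sets lie within distance $x$ of a given set. Therefore
$$\mathrm{Ent}(U\mid\mathcal Z)\le\log2+\frac{\gamma h}4\log\frac{4ep}{\gamma h}+P_e\,h\log\frac{ep}h\le\log2+(\gamma/4+P_e)h\lambda,$$
where the last step uses $H\to\infty$. With (11), this gives $P_e\ge3\gamma/4-o(1)$. The worst-case probability is at least this average. ∎

**Proof of Corollary 1.** Here $\Gamma=p^{2/c+o(1)}$, and C2 and C3 hold for large $p$. Part (i) is Theorem 1(ii) with $2\gamma/c<\delta$.

For (ii), the loss of $\tilde\beta_0$ never exceeds $4p$. By Theorem 1(i), its risk is at most $(L+1)d+4=p^{2(1+\gamma)/c+o(1)}$. For small $\gamma$, Theorem 2 applies with $H=\lfloor\Gamma^{1-\gamma}\rfloor$ and gives the lower bound $p^{2(1-\gamma)/c+o(1)}$. Both bounds hold for every small fixed $\gamma$. ∎

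**Proof of Corollary 2.** Suppose that $\beta^{[t]}$ is known and $K-t\ge L$. After subtracting it, the next $L+1$ coefficient vectors form a model in $\Theta_\pm(L,d)$. By Lemma 4, the first round on these $L$ sources returns $\beta^{[t+1]}-\beta^{[t]}$. Repeat until $K-t<L$. Then $\beta_0-\beta^{[t]}$ has at most $Ld$ nonzero entries, all $\pm1$, and Lemma 2 recovers it from the target. A union bound over $t$ completes the proof. ∎

**Proof of Theorem 3.** Let $g_i\in\mathbb R^n$ stack the $i$-th columns of all the designs, and put $\rho^2=(2-\gamma/2)\log(p/n)$. For a unit vector $v$, the half-space $\{g:\langle g,v\rangle\ge\rho\}$ has Gaussian probability $(p/n)^{-1+\gamma/4+o(1)}$. Apply Lemma 1(c) with $\tau$ equal to half this probability and $\zeta=2^{-n}$. With probability tending to one,
$$\max_{i\le p}\langle g_i,v\rangle\ge\rho\|v\|\quad\text{for all }v\in\mathbb R^n.\tag{12}$$

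Suppose that (12) holds and that $B$ solves (4). Then there are multipliers $\mu_k\in\mathbb R^{n_k}$ such that
$$z_i:=(x_{ki}^\top\mu_k)_{k=0}^K\in\partial\phi(b_i)\quad\text{for every }i.$$
For each nonzero row, put $\bar b_j=b_j/\phi(b_j)$ and $v_j=(\bar b_{jk}\mu_k)_{k=0}^K\in\mathbb R^n$. Since $\phi$ is a norm,
$$\langle z_j,\bar b_j\rangle=1,\qquad\langle g_i,v_j\rangle=\langle z_i,\bar b_j\rangle\le1\quad\text{for all }i.$$
By (12), $\|v_j\|\le1/\rho$.

Let $\bar\beta_k=(\bar b_{jk})_j$, with zeros on the null rows of $B$. These vectors are nonrandom. Summing over the $s$ nonzero rows and applying Cauchy–Schwarz,
$$s=\sum_k\langle X_k\bar\beta_k,\mu_k\rangle\le\Big(\sum_{k:\bar\beta_k\ne0}\frac{\|X_k\bar\beta_k\|^2}{\|\bar\beta_k\|^2}\Big)^{1/2}\Big(\sum_k\|\bar\beta_k\|^2\|\mu_k\|^2\Big)^{1/2}.$$
The second sum equals $\sum_j\|v_j\|^2\le s/\rho^2$. The first sum is chi-squared with at most $n$ degrees of freedom, so it is at most $(1+o(1))n$ with probability tending to one. On that event $s\rho^2\le(1+o(1))n$, which contradicts the assumed bound on $n$. ∎

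**Proof of Theorem 4.** Put $a=s/\{4(K+1)\}$ and $\tau=\frac14\log(p/s^2)$. Start from $U=[s]$, write $u_k=|U\cap P_k|$, and apply the following rules until neither applies.

1. If $0<u_k<a$ for some $k$, remove all of $U\cap P_k$.
2. Otherwise, if $\sum_{k:i\in P_k}n_k/u_k>\tau$ for some $i\in U$, remove $i$.

The first rule removes at most $(K+1)a=s/4$ elements. In the second rule, every $u_k$ that occurs is at least $a$ and then decreases by one. The number of elements removed by that rule is therefore at most
$$\frac1\tau\sum_kn_k\sum_{a\le u\le s}\frac1u\le\frac n\tau\log\{4e(K+1)\}\le\frac s4.$$
The final set has $|U|\ge s/2$ and satisfies
$$u_k=0\ \text{ or }\ u_k\ge a\quad\text{for all }k,\qquad\sum_{k:i\in P_k}\frac{n_k}{u_k}\le\tau\quad\text{for all }i\in U.\tag{13}$$

Scale the responses to variance one. Given $f$, an observation $(x,y)$ from data set $k$ has cross-covariance
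$$\vartheta_k=\mathbf 1_{f(U\cap P_k)}/\sqrt{\sigma^2+u_k}.$$
If $\vartheta_k=0$, its likelihood ratio against $\mathbb Q_U$ is one. Otherwise Mehler's formula gives the ratio
$$\sum_{r\ge0}\|\vartheta_k\|^r\,h_r(y)\,h_r\big(\langle x,\vartheta_k\rangle/\|\vartheta_k\|\big),$$
where the $h_r$ are orthonormal Hermite polynomials. Term $r$ lies in the Hermite space of degree $2r$. Its inner product with the corresponding term for an independent injection $f'$ is $\varrho_k^r$, where $\varrho_k=\langle\vartheta_k,\vartheta_k'\rangle\ge0$.

Let $\mathcal L$ be the projection of $d\mathbb P_U/d\mathbb Q_U$ onto the polynomials of degree at most $a$. It follows that $E_{\mathbb Q_U}\mathcal L^2$ is the expectation over $f,f'$ of the sum of the coefficients of degree at most $a/2$ in
$$\Psi(z)=\prod_k(1-z\varrho_k)^{-n_k}.$$

Let $R=|f(U)\cap f'(U)|$. By (13), $\varrho_k\le R/a$ and $\sum_kn_k\varrho_k\le\tau R$. If $R=0$, the coefficient sum is one. Otherwise take $z=\min\{1,a/(2R)\}$, so that $z\varrho_k\le1/2$. The coefficients are nonnegative, so their sum is at most
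$$z^{-a/2}\Psi(z)\le e^{R}e^{2\tau R}.$$

The variable $R$ is hypergeometric, with at most $s$ draws and success fraction at most $s/(p-s)$. Its exponential moments are at most the binomial ones (Hoeffding, 1963). Hence
$$E_{\mathbb Q_U}\mathcal L^2\le\exp\Big(\frac{s^2e^{1+2\tau}}{p-s}\Big)\le\exp\big(2e\sqrt{s^2/p}\big)=1+o(1).$$
Finally, $E_{\mathbb P_U}F-E_{\mathbb Q_U}F=\operatorname{Cov}_{\mathbb Q_U}(F,\mathcal L)$ and $E_{\mathbb Q_U}\mathcal L=1$. Cauchy–Schwarz completes the proof. ∎
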